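# Blind separation of large-alphabet PSK signals below the quadratic sample bound via Galois conjugation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind separation of $R$ phase-shift keying ($M$-PSK) signals from $I$ samples amounts to computing a factorization $X=AS^T$ in which the entries of $A$ are $M$-th roots of unity. Linearizing the monomial constraints requires $\binom{R+M-1}{M}-R+1$ samples, and the analytical constant modulus algorithm requires about $R^2$. We show that for large alphabets far fewer samples suffice, down to the minimum $R+1$. Let $M$ be a power of two, let $A$ be uniformly random, and let $S$ be any matrix of full column rank. With probability $1-O(1/R)$, the factorization is unique and can be computed in time polynomial in $M$ and the input size, in each of two regimes. The first is $(I-R)M\ge R^{2+\varepsilon}$, with $\varepsilon>0$ fixed, $M\ge R^\varepsilon$ and $I-R\ge(\log R)^{12}$. The second is $I\ge R+1$ with $M\ge R^{40}$. The data must be noiseless up to an exponentially small error. The method uses the Galois conjugates of the range of $X$, which are spanned by entrywise powers of the unknown signals.

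*Keywords:* bilinear factorization, monomial constraint, finite alphabet, blind source separation, cyclotomic field, uniqueness.

## 1. Introduction

Digital communication signals take their values in a finite alphabet, and this can be used to separate them without knowing the channel [2]. For $M$-PSK signals the alphabet is $\Omega=\{\zeta^u:u\in\mathbb Z_M\}$, where $\zeta=e^{2\pi\sqrt{-1}/M}$. If $K$ sensors record $I$ samples of $R$ signals, the data matrix is

$$X=AS^T\in\mathbb C^{I\times K},\qquad A=(\zeta^{u_{ir}})\in\Omega^{I\times R},\qquad S\in\mathbb C^{K\times R}.\tag{1}$$

We assume that $S$ has full column rank and is otherwise arbitrary. All the information about $A$ is then contained in $\operatorname{range}(X)=\operatorname{range}(A)$.

Model (1) is the first example that Sørensen, De Lathauwer and Sidiropoulos [1] give of a bilinear factorization subject to monomial equality constraints. They linearize the relations $a_{ir}^M=a_{jr}^M$ and reduce the problem to a tensor decomposition. Only $I-1$ of these relations are linearly independent, so their condition [1, Theorem 5.6] requires
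$$I\ge\binom{R+M-1}{M}-R+1.$$
The Analytical Constant Modulus Algorithm (ACMA) uses $|a_{ir}|^2=1$ instead, and requires $I\ge R^2-R+1$ [3, 4]. A quadratic number of samples also appears in polynomial-time methods for binary factors [5, 6]. For independent component analysis there is evidence that it is a computational barrier [7].

Uniqueness needs far fewer samples. For random sign matrices, $I\ge R+O(1)$ is enough [8, 9]; see [10, 11] for recent work on spans of up to $I-1$ sign vectors. The exact algorithm of [12] covers this regime, but its cost is exponential in $R$. Lattice reduction does find *one* discrete vector planted in an otherwise Gaussian subspace with $I=R+1$ [13, 14]. That argument needs an exponential gap between the planted vector and the rest of the lattice. In (1) the range has an entire basis of short vectors, and there is no such gap.

In this paper we give an algorithm that closes the gap between $R^2$ and $R+1$ as the alphabet grows polynomially with $R$. We know of no earlier polynomial-time guarantee for (1) with arbitrary $S$ and $I=o(R^2)$.

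To see the idea, consider the entrywise cube of $A$. Cubing does not respect linear combinations, so the range of this matrix seems inaccessible. However, $\operatorname{range}(A)$ has a basis over $\mathbb Q(\zeta)$, and $\zeta\mapsto\zeta^3$ is an automorphism of that field when $M$ is a power of two. Applying it to *any* such basis gives a basis for the range of the entrywise cube. One data matrix therefore supplies $M/2$ subspaces, one for each odd harmonic of the signals.

Several ingredients are borrowed. Recognizing algebraic numbers by lattice reduction is due to Kannan, Lenstra and Lovász [15]. Locating a phase difference as a peak across harmonics is used in multi-frequency synchronization [17]. Section 4 adapts the eigenmatrices of fourth-order statistics [18] and the support intersections used in dictionary learning [19]. Recovery of a sparse Boolean factor from its Gram matrix is studied in [20].

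The rest of the introduction fixes notation and states the main result. Section 2 reviews the tools. Section 3 shows that the range of $A$ reveals $AA^H$, and Section 4 computes $A$ from $AA^H$. Section 5 treats $I=R+1$. Section 6 assembles the algorithm and completes the proof.

### 1.1. Notation

The $r$-th column and $i$-th row of $A$ are $a_r$ and $a^{(i)}$, and $U=(u_{ir})$. The spectral norm, Frobenius norm and smallest singular value are $\|\cdot\|$, $\|\cdot\|_F$ and $s_{\min}(\cdot)$. We write $\|Q\|_{\max}$ for the largest modulus of an entry, and $\|Q\|_{2,\infty}$ for the largest Euclidean norm of a row or column. The diagonal of $Q$ is the vector $\operatorname{diag}Q$, and $\operatorname{Diag}(v)$ is the diagonal matrix holding $v$. The entrywise product is $*$. The unit circle is $\mathbb T$, and $\operatorname{sgn}z=z/|z|$ with $\operatorname{sgn}0=0$.

Throughout, $R$ is sufficiently large, $M\ge4$ is a power of two, and
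$$d=M/2,\qquad L=(\log R)^2.$$
Constants depend at most on a fixed parameter $\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(R^{-c})$ for every fixed $c$. We write $\xi\prec\eta$ if $|\xi|\le L^C\eta$ w.o.p. for some constant $C$.

### 1.2. Main result

The columns of $A$ can be permuted and multiplied by elements of $\Omega$. We call (1) *unique* if these are the only ambiguities among factorizations over $\Omega$ with at most $R$ terms. This holds if $A$ has rank $R$ and

$$\text{every vector in }\Omega^I\cap\operatorname{range}(A)\text{ is a multiple of a column of }A.\tag{2}$$

Uniqueness is impossible for $I\le R$, because then either $A$ is rank deficient or its range is $\mathbb C^I$.

The input of the algorithm is $R$, $M$ and a matrix $Y$, with rational real and imaginary parts, such that

$$\|Y-AS^T\|\le I^{-2RM^2}s_{\min}(S).\tag{3}$$

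**Theorem 1.1.** *Fix $0<\varepsilon\le1/2$. Let $M$ be a power of two and let $A$ be uniformly distributed on $\Omega^{I\times R}$. Assume one of the following:*

*(i) $M\ge R^\varepsilon$, $\ I-R\ge(\log R)^{12}$ and $(I-R)M\ge R^{2+\varepsilon}$;*

*(ii) $M\ge R^{40}$ and $I\ge R+1$.*

*Then, with probability $1-O(1/R)$, the following holds for every $S$ of full column rank. The factorization (1) is unique, and for every $Y$ satisfying (3), Algorithm 1 returns $A$ exactly, up to the trivial ambiguities. The algorithm is deterministic. Its running time is polynomial in $M$ and the bit size of $Y$, with a degree that depends on $\varepsilon$.*

For $M=R^\gamma$ with $0<\gamma\le2$, part (i) needs $R+R^{2-\gamma+\varepsilon}$ samples, for any sufficiently small $\varepsilon$. This is subquadratic for every $\gamma>0$, and it is $(1+o(1))R$ for every $\gamma>1$. The number of samples in part (ii) is optimal. The theorem says nothing about fixed $M$, or about noise larger than (3).

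## 2. Review of cyclotomic arithmetic and concentration

### 2.1. Conjugates and coefficients

The field $\mathbb F=\mathbb Q(\zeta)$ has basis $1,\zeta,\dots,\zeta^{d-1}$. Its automorphisms are $\sigma_k:\zeta\mapsto\zeta^k$, where $k$ runs over the $d$ odd residues modulo $M$. They commute with complex conjugation. Each $\sigma_kA$ has the same distribution as $A$.

For a function $f$ on the odd residues and $m\in\mathbb Z_M$, put
$$[f]_m=\frac1d\sum_kf(k)\zeta^{-km}.$$
Then $[f]_{m+d}=-[f]_m$, and orthogonality of characters gives

$$\sum_{m=0}^{d-1}|[f]_m|^2=\frac1d\sum_k|f(k)|^2,\tag{4}$$

$$\sum_{m=0}^{d-1}|[f]_m|^4=\frac1{d^3}\sum_{k_1,k_2,k_3}f(k_1)f(k_2)\overline{f(k_3)f(k_1+k_2-k_3)}.\tag{5}$$

We identify $\alpha\in\mathbb F$ with the function $k\mapsto\sigma_k\alpha$. Then $[\zeta^u]_m$ is $1$ if $m=u$, is $-1$ if $m=u+d$, and is $0$ otherwise. Hence $\alpha=\sum_{m=0}^{d-1}[\alpha]_m\zeta^m$. Linear algebra over $\mathbb F$ reduces to linear algebra over $\mathbb Q$ with dimensions multiplied by $d$.

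### 2.2. Exact computation of the range

The following lemma applies the method of [15].

**Lemma 2.1.** *If $A$ has rank $R<I$ and (3) holds, then the orthogonal projector $P\in\mathbb F^{I\times I}$ onto $\operatorname{range}(A)$ can be computed exactly in time polynomial in $M$ and the bit size of $Y$.*

*Proof.* Put $N=I^{Rd}$ and $\delta=\det(A^HA)\in\mathbb Z[\zeta]$. By Hadamard's inequality, all conjugates of $\delta$ lie in $(0,I^R]$. Their product $q$ is therefore an integer in $[1,N]$, and $qP$ has entries in $\mathbb Z[\zeta]$. Each $\sigma_kP$ is an orthogonal projector. So all conjugates and all coefficients of an entry $\alpha$ of $P$ have modulus at most $1$.

We have $\delta\ge1/N$, which gives $s_{\min}(A)^2\ge\delta/(IR)^R\ge N^{-2}$. By Wedin's perturbation bound, the dominant $R$-dimensional left singular subspace of $Y$ yields $P$ to accuracy $O(NI^{-2RM^2})$. With $\Lambda=2N^{4d}$, we can thus compute Gaussian integers $\tilde\alpha$ and $\tilde\zeta_m$ within distance $1$ of $\Lambda\alpha$ and $\Lambda\zeta^m$.

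Consider the lattice of vectors
$$\Big(n,\ n_0,\dots,n_{d-1},\ n\tilde\alpha-\sum_mn_m\tilde\zeta_m\Big),\qquad n,n_m\in\mathbb Z.$$
The choice $n=q$, $n_m=[q\alpha]_m$ has length at most $2(d+1)N$. The LLL algorithm [16] therefore returns a nonzero vector of length at most $2^{d/2+1}(d+1)N\le N^2$.

For this vector put $\theta=n\alpha-\sum_mn_m\zeta^m$. The algebraic integer $q\theta$ has modulus at most $N^4/\Lambda$, and all its conjugates have modulus at most $N^4$. Its norm is an integer of modulus at most $N^{4d}/\Lambda<1$, so $\theta=0$. Since $1,\dots,\zeta^{d-1}$ are independent, $n\ne0$, and this gives $\alpha$. □

### 2.3. Concentration inequalities

For $0\le m<d$, let $y_{im}\in\mathbb R^{Rd}$ hold the coefficients of the $R$ entries of $\zeta^ma^{(i)}$:
$$(y_{im})_{(r,\mu)}=[\zeta^{u_{ir}+m}]_\mu,\qquad 1\le r\le R,\quad0\le\mu<d.$$
Each $y_{im}$ is distributed as a vector $y$ with $R$ independent blocks, each uniform on the $2d$ signed coordinate vectors of $\mathbb R^d$. For a real $Rd\times Rd$ matrix $Q$, define
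$$\nu(Q)=\frac{\|Q\|_F}{d}+\frac{\|Q\|_{2,\infty}}{\sqrt d}+\|Q\|_{\max},\qquad\kappa(Q)=\nu(Q)+\frac{\|\operatorname{diag}Q\|_2}{\sqrt d}.$$

**Lemma 2.2.** *Let $M\le R^{40}$ and let $y'$ be an independent copy of $y$. For fixed $z$ and $Q$, w.o.p.,*

*(a) $|y^Tz|\le L(\|z\|_2/\sqrt d+\|z\|_\infty)$;*

*(b) $|y^TQy'|\le2L^2\nu(Q)$;*

*(c) $|y^TQy-\operatorname{tr}Q/d|\le CL^2\kappa(Q)$.*

*Proof.* Part (a) is Bernstein's inequality.

For (b), the vector $Qy'$ is a sum of independent centered vectors of norm at most $\|Q\|_{2,\infty}$ and total variance $\|Q\|_F^2/d$. The matrix Bernstein inequality [21] and part (a) give, w.o.p.,
$$\|Qy'\|_2\le L\big(\|Q\|_F/\sqrt d+\|Q\|_{2,\infty}\big),\qquad\|Qy'\|_\infty\le L\big(\|Q\|_{2,\infty}/\sqrt d+\|Q\|_{\max}\big).$$
Now apply (a) with $z=Qy'$.

For (c), the diagonal blocks contribute a sum of independent terms bounded by $\|Q\|_{\max}$. Its mean is $\operatorname{tr}Q/d$ and its variance is at most $\|\operatorname{diag}Q\|_2^2/d$, so Bernstein's inequality applies. For the other blocks, use (b) and the decoupling inequality [22]. The latter states that, for an absolute constant $C$,
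$$\Pr\Big(\Big|\sum_{r\ne s}f_{rs}(y_r,y_s)\Big|>x\Big)\le C\Pr\Big(C\Big|\sum_{r\ne s}f_{rs}(y_r,y'_s)\Big|>x\Big).\qquad\square$$

**Lemma 2.3.** *Let $\beta,\beta'$ be independent vectors whose entries are independent and uniform on $\Omega$, or on $\mathbb T$. Let $\Pi$ be a fixed orthogonal projector of rank $t\ge L$. Then w.o.p.*
$$|\beta^H\Pi\beta-t|+|\beta^H\Pi\beta'|\le\sqrt{tL}.$$

*Proof.* The diagonal terms of $\beta^H\Pi\beta$ sum to $t$ exactly. Decouple the remaining terms and separate real and imaginary parts. Both expressions become sums of a bounded number of real bilinear forms in independent bounded centered variables. Their matrices have Frobenius norm at most $\sqrt t$ and spectral norm at most $2$. The Hanson–Wright inequality [23] bounds the failure probability by $Ce^{-cL}$. □

## 3. Link between the range and the Gram matrix

In Sections 3 and 4 we assume condition (i) of Theorem 1.1, together with
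$$M<R^{40},\qquad I\le R^3.$$
Section 6 removes these two restrictions. Put $t=I-R$ and $G=AA^H\in\mathbb Z[\zeta]^{I\times I}$.

### 3.1. Computation of the Gram matrix

For $i\ne j$, let $B$ be $A$ without rows $i$ and $j$, and set

$$\Gamma_{ij}=a^{(i)}(B^HB)^{-1}a^{(j)H}\in\mathbb F.\tag{6}$$

Replacing $A$ by another basis of its range does not change $\Gamma_{ij}$. It can therefore be computed from $P$.

**Proposition 3.1.** *W.o.p., $A$ has rank $R$, all $\Gamma_{ij}$ are defined, and rounding each coefficient of $t\Gamma_{ij}$ to the nearest integer gives $G_{ij}$.*

*Proof.* Fix $i\ne j$, and let $\beta_1,\dots,\beta_R$ be the columns of $B$. The orthogonal complement of any $R-1$ of them has dimension at least $t-1$. By Lemma 2.3, w.o.p. no column lies in the span of the others.

For $r\ne s$, let $\Pi$ project onto the orthogonal complement of the columns other than $\beta_r,\beta_s$. It is independent of these two columns and w.o.p. has rank $t$. The principal submatrix of $(B^HB)^{-1}$ on $\{r,s\}$ is the inverse of $[\beta_r,\beta_s]^H\Pi[\beta_r,\beta_s]$. By Lemma 2.3, the entries of
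$$E=t(B^HB)^{-1}-\mathrm{Id}$$
have modulus at most $\eta=C\sqrt{L/t}$ w.o.p. The same argument applies to each $\sigma_kB$, so the bound holds for all conjugates simultaneously. By (4),

$$\sum_{m=0}^{d-1}[E_{rs}]_m^2\le\eta^2\qquad\text{for all }r,s.\tag{7}$$

Condition on such a $B$. For each $m$,
$$[t\Gamma_{ij}-G_{ij}]_m=\sum_{r,s}[E_{rs}]_{m-u_{ir}+u_{js}}=y_{i0}^TQy_{j0},\qquad Q_{(r,\mu),(s,\mu')}=[E_{rs}]_{m-\mu+\mu'}.$$
By (7), $\|Q\|_{\max}\le\eta$, $\|Q\|_{2,\infty}\le\sqrt R\,\eta$ and $\|Q\|_F\le R\sqrt d\,\eta$. Rows $i$ and $j$ are independent of $B$, so Lemma 2.2(b) gives, w.o.p.,
$$|[t\Gamma_{ij}-G_{ij}]_m|\le CL^{5/2}\Big(\frac R{\sqrt{td}}+\frac1{\sqrt t}\Big).$$
This is $o(1)$, because $2td\ge R^{2+\varepsilon}$ and $t\ge L^6$. Take a union bound over $i,j,m$. □

Since $G_{ii}=R$, this determines $G$.

### 3.2. Uniqueness

**Corollary 3.2.** *Property (2) holds w.o.p.*

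*Proof.* Let $\mathcal G$ be the set of matrices satisfying the conclusion of Proposition 3.1. Suppose that $A\in\mathcal G$ and that $x=Aw\in\Omega^I$ is not a multiple of a column. Choose $r$ with $w_r\ne0$, and let $A'$ be $A$ with $a_r$ replaced by $x$. Then $A'$ has the same range as $A$ but a different Gram matrix, so $A'\notin\mathcal G$.

Given $A'$ and $r$, the rounding procedure returns $AA^H$. This determines $a_ra_r^H$ and leaves $M$ possibilities for $A$. All matrices are equally likely, so (2) fails with probability at most $(1+RM)\Pr(A\notin\mathcal G)$. □

## 4. Computation of the factor from the Gram matrix

By Corollary 3.2, it suffices to produce a polynomial-size list containing an $\Omega$-multiple of every column of $A$. We then discard the vectors outside $\Omega^I\cap\operatorname{range}(A)$ and remove proportional duplicates. The first $\ell=\lceil200/\varepsilon\rceil$ rows will be called *anchors*.

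### 4.1. The case $M\ge R^{1+\varepsilon/2}$

For each of the $M^\ell$ tuples $(\mu_1,\dots,\mu_\ell)\in\mathbb Z_M^\ell$, form a candidate $x$ as follows. On the anchors, set $x_a=\zeta^{\mu_a}$. For $j>\ell$, set $x_j=\zeta^m$, where $m$ maximizes the number of anchors $a$ with $[G_{ja}]_{m-\mu_a}\ge1$.

**Proposition 4.1.** *If $M\ge R^{1+\varepsilon/2}$, then every column of $A$ is a candidate with probability $1-O(1/R)$.*

*Proof.* Fix $r$ and consider the tuple $\mu_a=u_{ar}$. For given $j$ and $m$, call anchor $a$ *disturbed* if
$$u_{js}-u_{as}\equiv m-u_{ar}\pmod d\qquad\text{for some }s\ne r.$$
An undisturbed anchor has $[G_{ja}]_{m-\mu_a}=[a_{jr}]_m$. It therefore votes for $m$ exactly when $m=u_{jr}$.

Conditionally on row $j$, the anchors are disturbed independently, each with probability at most $R/d\le2R^{-\varepsilon/2}$. At least half of them are disturbed with probability $O(R^{-50})$. There are at most $R^{44}$ triples $(r,j,m)$. Outside the union of these events, $u_{jr}$ is the only value that receives a majority. □

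### 4.2. The case $M<R^{1+\varepsilon/2}$

In this case $I\ge R^{1+\varepsilon/2}$. Put $J=\lceil4/\varepsilon\rceil+1$. From the rows that are not anchors, form $J+1$ disjoint batches of $n=\lfloor(I-\ell)/(J+1)\rfloor$ rows. With $\lambda=R^{-\varepsilon/4}$ and $\rho=1+\sqrt{R/d}$, condition (i) gives

$$n\ge2R,\qquad\rho\sqrt{R/n}\le C\lambda,\qquad2/d\le\lambda,\qquad\rho\le2\sqrt R.\tag{8}$$

The vectors $y_{im}$ span $\mathbb R^{Rd}$, because $A$ has rank $R$. Their inner products
$$y_{im}^Ty_{jm'}=[G_{ij}]_{m'-m}$$
are known. So we know these vectors up to a common orthogonal transformation. All operations below commute with such a transformation, and we analyze them in the original coordinates.

For symmetric $Q$, put $q(y)=y^TQy-\operatorname{tr}Q/d$ and define
$$\mathcal T_jQ=\frac1n\sum_{i\in\text{batch }j}Z_i,\qquad Z_i=\sum_{m=0}^{d-1}q(y_{im})\,y_{im}y_{im}^T.$$
Let $\operatorname{Off}(Q)$ be $Q$ with its diagonal blocks $Q_{rr}$ set to zero. Let $\Delta(Q)$ be the diagonal matrix with entries $Q_{(r,\mu),(r,\mu)}-\operatorname{tr}Q_{rr}/d$.

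**Lemma 4.2.** *The expectation of $\mathcal T_jQ$ is $\mathcal TQ=\Delta(Q)+\frac2d\operatorname{Off}(Q)$. For fixed $Q$, the error $E=\mathcal T_jQ-\mathcal TQ$ satisfies*
$$\|E\|+\sqrt R\,\|\operatorname{diag}E\|_\infty\prec\lambda\kappa(Q)/\rho.$$

*Proof.* The expectation is $d\,\mathbb E[q(y)yy^T]$. By sign symmetry, its block $(r,s)$ with $r\ne s$ is
$$2d\,\mathbb E[y_ry_r^T]\,Q_{rs}\,\mathbb E[y_sy_s^T]=2Q_{rs}/d.$$
Its block $(r,r)$ is diagonal. The $\mu$-th entry is the mean of $q(y)$ given that block $r$ is supported at $\mu$, which is the corresponding entry of $\Delta(Q)$.

By Lemma 2.2(c), w.o.p. all $|q(y_{im})|$ are at most $\kappa'=CL^2\kappa(Q)$. Replace $q$ by zero wherever it exceeds this bound. Since always $|q|\le2R^2\kappa(Q)$, this changes the expectation by $O(R^{-c})\kappa(Q)$ for every $c$.

For fixed $i$, the vectors $y_{im}$ are orthogonal with squared norm $R$. After truncation we therefore have $\|Z_i\|\le R\kappa'$ and $\mathbb EZ_i^2\preceq R\kappa'^2\,\mathrm{Id}$. The matrix Bernstein inequality gives $\|E\|\prec\kappa(Q)\sqrt{R/n}$.

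Each diagonal entry of $Z_i$ equals $q(y_{im})$ for a single $m$. Hoeffding's inequality gives $\|\operatorname{diag}E\|_\infty\prec\kappa(Q)/\sqrt n$. Now use (8). □

The next lemma turns an anchor vector into an approximate projector onto its own support.

**Lemma 4.3.** *Let $v=y_{am}$, where $a$ is an anchor. Put $Q_0=vv^T$ and $Q_j=\mathcal T_jQ_{j-1}$. Then $\|Q_J-\operatorname{Diag}(v*v)\|\prec\lambda$.*

*Proof.* Write $\kappa_j=\kappa(Q_j)$ and $E_l=Q_l-\mathcal TQ_{l-1}$. Then

$$Q_j=\mathcal T^jQ_0+\sum_{l=1}^j\mathcal T^{j-l}E_l,\qquad\mathcal T^s=\Delta+(2/d)^s\operatorname{Off}\quad(s\ge1).\tag{9}$$

We have $\Delta(Q_0)=\operatorname{Diag}(v*v)-\mathrm{Id}/d$. The definition of $\kappa$ gives
$$\kappa(\Delta(Q_0))\le2\rho,\qquad\kappa(\operatorname{Off}(Q_0))\le\kappa_0=\rho^2.$$
For any $Q$,
$$\kappa(Q)\le\sqrt R\,\|\operatorname{diag}Q\|_\infty+2\rho\|Q\|,\qquad\|\Delta(Q)\|\le2\|\operatorname{diag}Q\|_\infty,\qquad\|\operatorname{Off}(Q)\|\le2\|Q\|.$$

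Batch $l$ is independent of $Q_{l-1}$, so Lemma 4.2 applies to $E_l$. Together with (8) and the three inequalities above, it gives, for $0\le s\le J$,
$$\kappa(\mathcal T^sE_l)\prec(\lambda/\rho+\lambda^{s+1})\kappa_{l-1},\qquad\|\mathcal T^sE_l\|\prec(R^{-1/2}+\lambda^s)\lambda\kappa_{l-1}/\rho.$$

We claim that $\kappa_j\prec\rho+\lambda^j\rho^2$ for $j\le J$. This holds for $j=0$. Since $J$ is constant, induction and (9) give
$$\kappa_j\prec\rho+\lambda^j\rho^2+\sum_{l=1}^j(\lambda/\rho+\lambda^{j-l+1})(\rho+\lambda^{l-1}\rho^2)\prec\rho+\lambda^j\rho^2.$$

Using (9) once more,
$$\|Q_J-\operatorname{Diag}(v*v)\|\prec\frac1d+\lambda^JR+\sum_{l=1}^J(R^{-1/2}+\lambda^{J-l})\,\lambda\,(1+\lambda^{l-1}\rho)\prec\lambda+\lambda^JR.$$
Our choice of $J$ gives $\lambda^JR\le\lambda$. □

For each tuple $(m_1,\dots,m_\ell)\in\{0,\dots,d-1\}^\ell$, multiply the $\ell$ matrices $Q_J$ obtained from $y_{1m_1},\dots,y_{\ell m_\ell}$. Let $w$ be a dominant unit left singular vector of the product. For $j$ in the last batch, set
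$$x_j=\sum_{m=0}^{d-1}\operatorname{round}(y_{jm}^Tw)\,\zeta^{-m}.$$
If these entries extend to a unique vector in $\operatorname{range}(A)$, take that vector as a candidate.

**Proposition 4.4.** *If $M<R^{1+\varepsilon/2}$, then with probability $1-O(1/R)$, for every $r$, one of $\pm a_r$ is a candidate.*

*Proof.* Fix $r$ and take $m_a\equiv-u_{ar}\pmod d$. The product of the matrices $\operatorname{Diag}(y_{am_a}*y_{am_a})$ projects onto the intersection of the supports of the $y_{am_a}$. This intersection contains the coordinate $(r,0)$. It meets a block $s\ne r$ only if $u_{as}-u_{ar}$ is the same modulo $d$ for all anchors. The probability that this happens for some $r\ne s$ is at most $R^2d^{1-\ell}=O(1/R)$.

Otherwise, by Lemma 4.3, the computed product differs from $ee^T$ by a matrix of norm $\prec\lambda$, where $e$ is the coordinate vector at $(r,0)$. Hence $w=\pm e+z$ with $\|z\|_2\prec\lambda$.

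The last batch is independent of $z$. By Lemma 2.2(a), $y_{jm}^Tz\prec\lambda$ for all its rows $j$ and all $m$. Since $y_{jm}^Te=[a_{jr}]_{-m}$, rounding gives $x_j=\pm a_{jr}$, with a sign that does not depend on $j$. The last batch has rank $R$ w.o.p., as in the proof of Proposition 3.1, so the extension is $\pm a_r$. □

The matrices $Q_J$ can be computed in rational arithmetic, using a basis chosen among the $y_{im}$. It suffices to compute $w$ to accuracy $1/R$, since $\|y_{jm}\|_2=\sqrt R$. For fixed $\varepsilon$, both procedures of this section take polynomial time.

## 5. Factorization with the minimal number of rows

We now assume $I=R+1$ and $M\ge R^{40}$. The inverse in (6) no longer exists. Instead we use the phases of the normal vector of the range.

For $Z\in\mathbb T^{I\times R}$, let $c_i(Z)$ be $(-1)^i$ times the minor obtained by deleting row $i$, so that $c(Z)^TZ=0$. For $i\ne j$, define

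$$F_{ij}(Z)=-\operatorname{sgn}c_j(Z)\;\overline{\operatorname{sgn}c_i(Z)},\qquad f_{ij}(k)=F_{ij}(\sigma_kA).\tag{10}$$

By the Schwartz–Zippel lemma, all $c_i(A)$ are nonzero with probability at least $1-IR/M$. In that case $f_{ij}(k)=\operatorname{sgn}\sigma_k(-c_j/c_i)$, which depends only on $\operatorname{range}(A)$.

### 5.1. Fourier coefficients on the torus

For $h\in\mathbb Z^{I\times R}$, write $Z^h=\prod z_{lr}^{h_{lr}}$ and $\widehat F(h)=\mathbb E[F(Z)\overline{Z^h}]$, where $Z$ is uniform on the torus.

**Lemma 5.1.** *The Fourier coefficients of $F_{ij}$ at the $R$ monomials $z_{ir}\bar z_{jr}$ are real and at least $0.78/R$. All other coefficients have modulus at most $0.47/R$.*

*Proof.* Let $B$ be $Z$ without rows $i$ and $j$, and let $b$ be a unit vector spanning its kernel. The relation $c^TZb=0$ reads $c_iz^{(i)}b+c_jz^{(j)}b=0$. Hence, almost surely,

$$F_{ij}(Z)=\operatorname{sgn}(z^{(i)}b)\;\overline{\operatorname{sgn}(z^{(j)}b)}.\tag{11}$$

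*Step 1: $\|b\|_\infty\to0$ in probability.* We use the projection argument of [24]. Let $t=\lceil L^2\rceil$, and let $\Pi$ project onto the orthogonal complement of the columns $\beta_{t+2},\dots,\beta_R$ of $B$. Almost surely $\Pi$ has rank $t$, and $\sum_{r\le t+1}b_r\Pi\beta_r=0$.

By Lemma 2.3, w.o.p. $\|\Pi\beta_r\|_2^2=(1+o(1))t$ for all $r\le t+1$. Then $|b_1|\le2\sum_{r=2}^{t+1}|b_r|$, and so
$$|b_1|^4\le4t\sum_{r=2}^{t+1}|b_1|^2|b_r|^2.$$
By exchangeability, $\mathbb E|b_1|^2|b_r|^2\le1/(R(R-1))$ for $r\ne1$. It follows that $\mathbb E\|b\|_4^4\le4t^2/(R-1)+o(1)\to0$.

*Step 2: expansion of one factor.* Let $z$ be a uniform row vector in $\mathbb T^R$. For $g\in\mathbb Z^R$, put
$$\alpha_g=\mathbb E_z[\operatorname{sgn}(zb)\overline{z^g}],\qquad w_g=\mathbb E_B|\alpha_g|^2.$$
Parseval's identity gives $\sum_g|\alpha_g|^2=1$. Also $\alpha_g=0$ unless the entries of $g$ sum to $1$. Such a $g$ is not constant, so it has at least $R$ distinct permutations, and these share the same $w_g$. In particular $w_g\le1/R$.

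As $\|b\|_\infty\to0$, the central limit theorem shows that $zb$ tends to a standard complex Gaussian. Its second moment is $1$, so $\mathbb E_z|zb|\to\sqrt\pi/2$. Let $e_r$ denote the coordinate vectors. Since $\mathbb E_z|zb|=\sum_r\bar b_r\alpha_{e_r}$, the Cauchy–Schwarz inequality and Step 1 give $\sum_rw_{e_r}\ge\pi/4-o(1)$. Therefore

$$w_{e_r}\ge0.78/R,\qquad w_g\le0.22/R\quad\text{for }g\notin\{e_1,\dots,e_R\}.\tag{12}$$

Replacing $z_r$ by $-z_r$ shows that $|\alpha_{e_r}|\le\mathbb E_z\min(1,2|b_r|/|zb|)$. So $\max_r|\alpha_{e_r}|\to0$ in probability, and

$$R\,\mathbb E|\alpha_{e_1}|^4=\mathbb E\sum_r|\alpha_{e_r}|^4\le\mathbb E\max_r|\alpha_{e_r}|^2=o(1).\tag{13}$$

*Step 3: the coefficients.* Let rows $i$ and $j$ of $h$ be $g$ and $-g'$, and let $h'$ hold its remaining $R-1$ rows. By (11),
$$\widehat F_{ij}(h)=\mathbb E_B\big[\alpha_g\overline{\alpha_{g'}}\,\overline{B^{h'}}\big].$$
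For $g=g'=e_r$ and $h'=0$, this equals $w_{e_r}\ge0.78/R$. If $g$ or $g'$ is not a coordinate vector, its modulus is at most $\sqrt{w_gw_{g'}}\le0.47/R$, by (12).

There remains the case $g=e_r$, $g'=e_s$, with $r\ne s$ or $h'\ne0$. Multiplying a column of $Z$ by a phase does not change $F_{ij}$. So a nonzero coefficient requires that the rows of $h'$ sum to $e_s-e_r$. In the present case these rows cannot all be equal, and $h'$ has at least $R-1$ distinct row permutations.

The function $\alpha_{e_r}\overline{\alpha_{e_s}}$ is invariant under row permutations of $B$, so all these permutations give the same coefficient. By Parseval's identity and (13),
$$(R-1)|\widehat F_{ij}(h)|^2\le\mathbb E|\alpha_{e_r}\alpha_{e_s}|^2\le\mathbb E|\alpha_{e_1}|^4=o(1/R).$$
Thus $|\widehat F_{ij}(h)|=o(1/R)$. □

### 5.2. From the torus to the PSK alphabet

At $Z=\sigma_kA$, the monomial $Z^h$ equals $\zeta^{k\langle h,U\rangle}$. It therefore contributes to $[f_{ij}]_m$ when $m\equiv\langle h,U\rangle\pmod d$. We must show that the many small contributions do not accumulate at any $m$. For this we use the fourth moment (5), which is Gowers' $U^2$ norm [25].

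**Proposition 5.2.** *Fix $i\ne j$. With probability $1-O(R^{-2})$, we have $\operatorname{Re}[f_{ij}]_m\ge0.69/R$ for every $m\in\{u_{ir}-u_{jr}:1\le r\le R\}$, and $\operatorname{Re}[f_{ij}]_m\le0.55/R$ for every other $m$.*

*Proof.* We drop the subscripts $ij$.

*Step 1: smoothing.* Put $D=\lceil R^5\log R\rceil$. Let $\Phi$ be the convolution of $F$ with the Fejér kernel in each variable, so that $|\Phi|\le1$ and
$$\widehat\Phi(h)=\widehat F(h)\prod_{l,r}(1-|h_{lr}|/D)_+.$$

Each minor is an affine function of each entry of $Z$. The function $z\mapsto\operatorname{sgn}(\alpha z+\beta)$ has total variation at most $2\pi$ on $\mathbb T$. Hence $F$ has variation at most $4\pi$ in each variable, whatever the values of the others. Rotating one variable that is uniform on $\Omega$ by an angle $\delta$ therefore changes $F$ by $O(|\delta|+1/M)$ in mean absolute value.

Under the Fejér kernel, $\mathbb E|\delta|=O(\log D/D)$. Rotating the $IR$ variables one at a time gives $\mathbb E|F(A)-\Phi(A)|=O(R^{-3})$. Put $\phi(k)=\Phi(\sigma_kA)$. By Markov's inequality, with probability $1-O(R^{-2})$,

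$$\max_m|[f-\phi]_m|\le\frac1d\sum_k|f(k)-\phi(k)|\le0.04/R.\tag{14}$$

*Step 2: small coefficients.* Let $\mathcal H=\{h:|\widehat\Phi(h)|\ge R^{-3}\}$. Let $\Psi$ be $\Phi$ with the terms in $\mathcal H$ removed, and put $\psi(k)=\Psi(\sigma_kA)$. Parseval's identity gives
$$|\mathcal H|\le R^6,\qquad|\Psi|\le2R^3,\qquad\sum_h|\widehat\Psi(h)|^4\le R^{-6}.$$

Call $(k_1,k_2,k_3)$ *good* if $q_1k_1+q_2k_2+q_3k_3\not\equiv0\pmod M$ for every nonzero integer triple with all $|q_l|<2D$. A congruence with $q_l\ne0$ has fewer than $2D$ solutions in $k_l$. So the fraction of triples that are not good is $O(D^4/M)$.

Apply (5) to $\psi$, expand each summand in Fourier series, and average over $U$. A quadruple $(h_1,h_2,h_3,h_4)$ contributes only if
$$k_1(h_1-h_4)+k_2(h_2-h_4)-k_3(h_3-h_4)\equiv0\pmod M$$
entrywise. For a good triple this forces $h_1=h_2=h_3=h_4$. For the other triples we use $|\Psi|\le2R^3$. Consequently,
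$$\mathbb E\sum_{m=0}^{d-1}|[\psi]_m|^4\le R^{-6}+O(R^{12}D^4/M)=O(R^{-6}).$$
By Markov's inequality, with probability $1-O(R^{-2})$,

$$\max_m|[\psi]_m|\le0.04/R.\tag{15}$$

*Step 3: large coefficients.* For distinct $h,h'\in\mathcal H$, the congruence $\langle h-h',U\rangle\equiv0\pmod d$ has probability at most $2D/d$. Except with probability $O(R^{12}D/M)$, each $m$ therefore receives a contribution from at most one $h\in\mathcal H$. That contribution is $\widehat\Phi(h)$ if $m=\langle h,U\rangle$, and $-\widehat\Phi(h)$ if $m=\langle h,U\rangle+d$.

By Lemma 5.1, the contribution at $m=u_{ir}-u_{jr}$ is at least $0.77/R$. At every other $m$ its real part is at most $0.47/R$. Adding the errors (14) and (15) proves the claim. □

Define the lists

$$\mathcal D_{ij}=\{m\in\mathbb Z_M:\operatorname{Re}[f_{ij}]_m>0.6/R\}.\tag{16}$$

**Proposition 5.3.** *With probability $1-O(1/R)$, the following holds. For each $m\in\mathcal D_{21}$ and $j\ge3$, there is exactly one $m_j\in\mathcal D_{j1}$ with $m_j-m\in\mathcal D_{j2}$. The vectors $(1,\zeta^m,\zeta^{m_3},\dots,\zeta^{m_I})^T$ obtained in this way are exactly the normalized columns $a_r/a_{1r}$.*

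*Proof.* Apply Proposition 5.2 to the fewer than $2R$ pairs involved. With probability $1-O(1/R)$, each list is the set of true differences.

For $m=u_{2r}-u_{1r}$, the value $m_j=u_{jr}-u_{1r}$ passes the test. Any other passing value would give
$$(u_{js}-u_{1s})-(u_{2r}-u_{1r})\equiv u_{js'}-u_{2s'}\pmod M$$
for some $s\ne r$ and some $s'$. The variable $u_{1r}$ occurs here exactly once, so the congruence has probability $1/M$. There are at most $R^4$ choices of $(j,r,s,s')$. □

By the margin in Proposition 5.2, it suffices to evaluate each $f_{ij}(k)$ to accuracy $R^{-2}$. This takes polynomial time.

## 6. Algorithm and proof of the main result

The preceding steps are collected in Algorithm 1.

**Algorithm 1.** Factorization over the $M$-PSK alphabet.

1. Compute $\operatorname{range}(A)$ exactly over $\mathbb F$, as in Lemma 2.1.
2. If $M\ge R^{40}$, keep the first $R+1$ rows. Compute the lists (16), assemble the columns as in Proposition 5.3, and go to Step 5.
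3. Otherwise, keep the first $\min(I,R^3)$ rows and compute their Gram matrix by Proposition 3.1.
4. Generate candidates as in Section 4.1 or 4.2. Retain those that have entries in $\Omega$ and lie in the range of the kept rows. Remove proportional duplicates.
5. Extend each recovered column to the unique vector of $\operatorname{range}(A)$ that agrees with it on the kept rows.

For exact data, the other factor is then $S^T=(A^HA)^{-1}A^HX$.

*Proof of Theorem 1.1.* Suppose first that $M<R^{40}$, so that (i) holds. It still holds for the first $\min(I,R^3)$ rows. Proposition 3.1 and Corollary 3.2 show that w.o.p. these rows have rank $R$ and satisfy (2), and that Step 3 is correct. By Propositions 4.1 and 4.4, Step 4 returns their columns with probability $1-O(1/R)$.

Suppose next that $M\ge R^{40}$. By Proposition 5.3, with probability $1-O(1/R)$ the first $R+1$ rows have rank $R$ and Step 2 returns their columns.

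To obtain (2) in this case, observe that the procedure of Proposition 5.3 depends only on the range. If a range of dimension $R$ violates (2), then it has at least two inequivalent bases over $\Omega$. Each equivalence class contains exactly $R!\,M^R$ matrices, and the procedure can succeed on at most one class. So the probability of having rank $R$ and violating (2) is at most twice the failure probability.

In both cases the kept rows have rank $R$. Restriction to these rows is therefore injective on $\operatorname{range}(A)$. Hence Step 5 is correct, and (2) holds for the whole matrix. All the events used depend on $A$ alone, so the conclusion holds simultaneously for all $S$ and $Y$. Each step takes polynomial time. □

## 7. Conclusion

Linearizing the monomial constraints of a PSK alphabet requires more samples as $M$ grows. We have shown that, for random signals and sufficiently accurate data, a growing alphabet can instead reduce the number of samples needed for polynomial-time separation. When $M$ is a power of two, the Galois conjugates of the range give $(I-R)M/2$ rational linear equations. Under the side conditions of Theorem 1.1(i), slightly more than $R^2$ of these equations are enough. For $M\ge R^{40}$, separation is possible with the minimum of $R+1$ samples.

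We have not optimized the exponent $40$, and we prove no matching computational lower bound. It remains open whether $M\ge R^{2+\varepsilon}$ suffices at $I=R+1$, and whether any of the gain survives inverse-polynomial noise.

## References

[1] M. Sørensen, L. De Lathauwer, N. D. Sidiropoulos, Bilinear factorizations subject to monomial equality constraints via tensor decompositions, Linear Algebra Appl. 621 (2021).

[2] S. Talwar, M. Viberg, A. Paulraj, Blind separation of synchronous co-channel digital signals using an antenna array, Part I, IEEE Trans. Signal Process. 44 (1996).

[3] A.-J. van der Veen, A. Paulraj, An analytical constant modulus algorithm, IEEE Trans. Signal Process. 44 (1996).

[4] A. Leshem, N. Petrochilos, A.-J. van der Veen, Finite sample identifiability of multiple constant modulus sources, IEEE Trans. Inform. Theory 49 (2003).

[5] R. Kueng, J. A. Tropp, Binary component decomposition Part II: The asymmetric case, arXiv:1907.13602.

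[6] J.-S. Coron, A. Gini, A polynomial-time algorithm for solving the hidden subset sum problem, CRYPTO 2020.

[7] A. Auddy, M. Yuan, Large-dimensional independent component analysis: Statistical optimality and computational tractability, Ann. Statist. 53 (2025).

[8] A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, J. Combin. Theory Ser. A 47 (1988).

[9] J. Kahn, J. Komlós, E. Szemerédi, On the probability that a random ±1-matrix is singular, J. Amer. Math. Soc. 8 (1995).

[10] A. A. Irmatov, On linear-combinatorial problems associated with subspaces spanned by {±1}-vectors, arXiv:2405.05082.

[11] X. Xie, Boolean threshold functions, neuron capacity, and memory retrieval, arXiv:2609.29756.

[12] M. Slawski, M. Hein, P. Lutsik, Matrix factorization with binary components, NIPS 2013.

[13] I. Zadik, M. J. Song, A. S. Wein, J. Bruna, Lattice-based methods surpass sum-of-squares in clustering, COLT 2022.

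[14] I. Diakonikolas, D. M. Kane, Non-Gaussian component analysis via lattice basis reduction, COLT 2022.

[15] R. Kannan, A. K. Lenstra, L. Lovász, Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers, Math. Comp. 50 (1988).

[16] A. K. Lenstra, H. W. Lenstra, L. Lovász, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982).

[17] T. Gao, Z. Zhao, Multi-frequency phase synchronization, ICML 2019.

[18] J.-F. Cardoso, A. Souloumiac, Blind beamforming for non-Gaussian signals, IEE Proc. F 140 (1993).

[19] S. Arora, R. Ge, A. Moitra, New algorithms for learning incoherent and overcomplete dictionaries, COLT 2014.

[20] S. Chen, Z. Song, R. Tao, R. Zhang, Symmetric sparse Boolean matrix factorization and applications, ITCS 2022.

[21] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

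[22] V. H. de la Peña, S. J. Montgomery-Smith, Decoupling inequalities for the tail probabilities of multivariate U-statistics, Ann. Probab. 23 (1995).

[23] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013).

[24] M. Rudelson, R. Vershynin, Delocalization of eigenvectors of random matrices with independent entries, Duke Math. J. 164 (2015).

[25] W. T. Gowers, A new proof of Szemerédi's theorem, Geom. Funct. Anal. 11 (2001).
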